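# A Short Proof of a Corrected Malliavin Calculus Maximum Principle for Uniformly Parabolic SPDEs with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyer-Brandis, Menoukeu Pamen, Proske and Salleh stated a partial information maximum principle for stochastic partial differential equations with jumps, with an explicit adjoint process. We show by an example that their formula for this process needs a correction, and we give a short proof of the corrected principle on an arbitrary open set. We assume that the linearized equation is uniformly parabolic with bounded, spatially smooth coefficients, and that the fields in the statement exist and are square integrable with polynomial weights. The proof replaces forcing in the noise by a moving average in the drift.

**AMS Subject Classification:** 93E20, 60H15, 60H07.

**Key words:** maximum principle, Malliavin calculus, partial information, stochastic flows, Feynman–Kac formula.

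## 1 Introduction

The purpose of this paper is to simplify the proof of the maximum principle in [11, Theorem 4]. That result concerns a controlled quasilinear stochastic partial differential equation (SPDE) with Brownian and Poisson noise. It asserts that, at a critical control, the space integral of $\partial H/\partial u$ has conditional mean zero given the controller's information. The Hamiltonian $H$ is built from an explicit field $p$ and its Malliavin derivative.

The statement cannot be proved literally, because it fails for a deterministic heat equation (Proposition 7). The integrand in the formula for $p$ has to be evaluated along the stochastic flow, multiplied by the Jacobian, and stopped at the boundary. We prove the principle with this correction (Theorem 5). The original formula is recovered on the whole space when the control acts uniformly in space (Corollary 8).

Our hypotheses also differ from those of [11]. We take ellipticity to be uniform, we require bounded first order coefficients, and we read "well-defined" as square integrable with polynomial weights. Degenerate operators and unbounded first order coefficients are therefore not covered. On the other hand, the control may enter the jump coefficient, the linearized noise coefficients may be random, and perturbations need not be smooth in space. Remark 2 gives the comparison in detail.

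The proof in [11] follows the finite dimensional argument of Meyer-Brandis, Øksendal and Zhou [12]. It represents the variation of the state by backward stochastic integrals, perturbs the control on a short interval, and differentiates four separate terms with respect to the length of that interval. Qian, Yin, Cao and Zhang [15] recently obtained a Malliavin calculus principle in a semigroup setting, using an operator-valued SPDE in Schatten classes. For the approach through backward SPDEs see [14].

We use instead the fact that the derivative of the performance is a continuous linear functional of the forcing in the linearized equation. Forcing in the noise can be approximated by forcing in the drift, so it suffices to compute this functional for a smooth drift forcing. This gives the derivative in all directions at once, without backward integrals or an adjoint equation.

Several ingredients are known. The duality computation that produces the field $K$ comes from [12, 11]. Testing against arbitrary forcing terms is the idea behind [1] and the transposition method [10]. Moving averages are familiar from the regularization calculus of Russo and Vallois [17], and one-sided Malliavin traces from anticipating calculus [13, Chapter 3]. For averaging over characteristics see [8, 16], and for its weighted particle form see [9]. Dirichlet versions without jumps are due to Flandoli and Schaumlöffel [4] and, for random coefficients on bounded $C^2$ domains, to Gerencsér and Gyöngy [5]. We prove the version we need by the classical device of killing with a large potential. Apart from standard stochastic calculus, we quote only the existence of stochastic flows and the basic theory of linear coercive equations.

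Section 2 describes the control problem. Section 3 contains the theorem and its proof. Section 4 applies it to two situations in which it can be compared with [11].

## 2 Framework

Let $B$ be a Brownian motion and $\widetilde N$ an independent compensated Poisson random measure with Lévy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$. They are defined on $(\Omega,\mathcal F,P)$ and generate the augmented filtration $\{\mathcal F_t\}_{0\le t\le T}$, with $\mathcal F=\mathcal F_T$. We treat both noises together by setting
$$\mu=\delta_0+\nu,\qquad M(dt,dz)=dB(t)\,\delta_0(dz)+\widetilde N(dt,dz).$$
Likewise, $\Sigma(\cdot,z)$ denotes the diffusion coefficient $\sigma$ if $z=0$ and the jump coefficient $\theta(\cdot,z)$ if $z\ne0$.

On an open set $G\subset\mathbb R^n$ the state $\Gamma=\Gamma^{(u)}$ satisfies
$$d\Gamma=\big[L\Gamma+b(t,x,\Gamma,\nabla\Gamma,u)\big]dt+\int_{\mathbb R}\Sigma(t,x,\Gamma,\nabla\Gamma,u,z)\,M(dt,dz),\tag{2.1}$$
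with initial and Dirichlet data that do not depend on $u$. The coefficients may be random and are predictable. We always use predictable versions of adapted integrands.

Let $\mathcal E_t\subset\mathcal F_t$ be any subfiltration. The admissible controls form a family $\mathcal A_{\mathcal E}$ of $\mathcal E_t$-adapted fields $u(t,x)$ with values in a closed convex set $U\subset\mathbb R$. For each of them, (2.1) is uniquely solvable and
$$J(u)=E\Big[\int_0^T\!\!\int_G f(t,x,\Gamma(t,x),u(t,x),\omega)\,dx\,dt+\int_G g(x,\Gamma(T,x),\omega)\,dx\Big]\tag{2.2}$$
converges absolutely. We call $u$ *critical* if $\frac{d}{d\varepsilon}J(u+\varepsilon\beta)|_{\varepsilon=0}=0$ for every bounded $\beta\in\mathcal A_{\mathcal E}$.

## 3 The Maximum Principle for SPDEs with Jumps

### 3.1 Elements of Malliavin calculus

Let $\mathbb X$ be a separable Hilbert space. Every $F\in L^2(P;\mathbb X)$ has a chaos expansion $F=\sum_k I_k(f_k)$ in multiple integrals of symmetric kernels with respect to $M$. The space $\mathbb D_{1,2}(\mathbb X)$ consists of those $F$ for which
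$$D_{t,z}F=\sum_{k\ge1}kI_{k-1}(f_k(\cdot,t,z))$$
converges in $L^2(dt\times\mu\times P;\mathbb X)$. The value $z=0$ gives the Brownian derivative. See [3, 13].

**Lemma 1 (Duality)** *If $F\in\mathbb D_{1,2}(\mathbb X)$ and $\kappa\in L^2(dt\times\mu\times P;\mathbb X)$ is predictable, then*
$$E\Big(F,\int_0^T\!\!\int_{\mathbb R}\kappa\,M(dt,dz)\Big)_{\mathbb X}=E\int_0^T\!\!\int_{\mathbb R}(D_{t,z}F,\kappa(t,z))_{\mathbb X}\,\mu(dz)\,dt.\tag{3.1}$$

**Proof.** Writing $F=I_k(f_k)$, $k\geq1$, as an iterated integral shows that it is the stochastic integral of $E[D_{t,z}F|\mathcal F_t]$. For such $F$, (3.1) is the Itô isometry. Constants contribute zero, and the general case follows by summation. ■

### 3.2 Assumptions

Fix $u\in\mathcal A_{\mathcal E}$. The subscripts $\gamma,\gamma',u$ denote partial derivatives in the state, its gradient and the control, evaluated along $(\Gamma,\nabla\Gamma,u)$.

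Fix $\rho\ge0$ and put $w(x)=(1+|x|^2)^{-\rho}$. For bounded $G$ one may take $w=1$. Let $\mathbb H=L^2(G,w\,dx)$ and $\mathbb H'=L^2(G,dx/w)$, paired by $\langle F,y\rangle=\int_GFy\,dx$. Let $\mathbb V$ be the completion of $C_c^\infty(G)$ under $\|y\|_{\mathbb V}^2=\|y\|_{\mathbb H}^2+\|\nabla y\|_{\mathbb H}^2$. Then $\mathbb V\subset\mathbb H\subset\mathbb V^*$, and the bracket extends to $F/w\in\mathbb V$, $y\in\mathbb V^*$.

We abbreviate $\mathbb X_\mu=L^2(\mu;\mathbb X)$ and $L^2(\mathbb X)=L^2([0,T]\times\Omega;\mathbb X)$. For functions of $(x,z)$ the bracket includes integration against $\mu$. A star on a differential operator denotes its formal adjoint for Lebesgue measure.

Define
$$Ay=Ly+b_{\gamma'}\cdot\nabla y+b_\gamma y,\qquad (Cy)(z)=\Sigma_{\gamma'}(z)\cdot\nabla y+\Sigma_\gamma(z)y.$$
The linearized equation with forcing $(e,\kappa)$ is
$$dY=(AY+e)\,dt+\int_{\mathbb R}(CY+\kappa)\,M(dt,dz),\qquad Y(0)=0.\tag{3.2}$$
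A *solution* is a predictable $Y\in L^2(\mathbb V)$ that satisfies the integrated equation when tested against any $\psi\in C_c^\infty(G)$. Membership of $\mathbb V$ expresses the zero boundary condition.

As in [11], the coefficients of $A$ and $C$ are given on all of $\mathbb R^n$. Write $\|\cdot\|_k$ for the norm of $C_b^k(\mathbb R^n)$, with sequences measured in $\ell^2$. Put $V_0=\sigma_{\gamma'}$ and $C_0=V_0\cdot\nabla+\sigma_\gamma$. We make four structural assumptions.

**S1** We have $\theta_{\gamma'}=0$ and $\theta_\gamma>-1$. There are predictable vector fields $m,V_1,V_2,\dots$ and a predictable function $c$ such that, with $C_k=V_k\cdot\nabla$ for $k\ge1$,
$$L=\tfrac12\sum_{k\ge0}C_k^2+m\cdot\nabla+c.$$

**S2** For some constant $\delta>0$, $\ \sum_{k\ge1}V_kV_k^{\top}\ge\delta I$.

**S3** The fields $V=(V_k)_{k\ge0}$, $(\operatorname{div}V_k)_{k\ge0}$, $m$, $c$, $b_\gamma$, $b_{\gamma'}$, $\sigma_\gamma$ are uniformly bounded, and $\sup_{t,x,\omega}|\theta_\gamma|\in L^2(\nu)$.

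**S4** For each $\zeta\in C_c^\infty(G)$, the process
$$\Xi_\zeta(t)=\|V\|_3^2+\|\sigma_\gamma\|_3^2+\|m+b_{\gamma'}\|_2+\|\zeta c+b_\gamma\|_2$$
is a.s. integrable on $[0,T]$, and $\sup_{t,\omega}\|\zeta\theta_\gamma\|_2\in L^r(\nu)$ for all $2\le r<\infty$.

In particular,
$$A=\tfrac12\sum_{k\ge0}C_k^2+A_1,\qquad A_1=(m+b_{\gamma'})\cdot\nabla+c+b_\gamma.\tag{3.3}$$

Let $W^1,W^2,\dots$ be independent Brownian motions on an auxiliary space with probability $Q$, and let $W^0=B$. On the product space define, for $s\ge t$,
$$\varphi_{t,s}(x)=x-\int_t^s(m+b_{\gamma'})\,dr-\sum_{k\ge0}\int_t^sV_k\circ dW^k(r),\tag{3.4}$$
$$Z_{t,s}(x)=\exp\Big\{\int_t^s(c+b_\gamma)\,dr+\int_t^s\sigma_\gamma\circ dB(r)\Big\}\ \operatorname{Exp}\Big(\int_t^{\cdot}\!\int_{\mathbb R_0}\theta_\gamma\,\widetilde N(dr,dz)\Big)_s.\tag{3.5}$$
All integrands are evaluated at $(r,\varphi_{t,r}(x))$, and $\operatorname{Exp}$ is the Doléans-Dade exponential. The Stratonovich differential $F\circ dW^k$ means $F\,dW^k-\frac12V_k\cdot\nabla F\,dr$.

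An Itô equation generates a flow of $C^1$-diffeomorphisms if the $C_b^2$ norm of its drift and the squared $C_b^2$ norm of its diffusion coefficient are a.s. integrable in time [8, Section 4.6]. By S4 this applies to (3.4). Put
$$\widetilde Z_{t,s}=Z_{t,s}\det\nabla\varphi_{t,s},\qquad\tau(t,x)=\inf\{s\in[t,T]:\varphi_{t,s}(x)\notin G\},$$
with $\inf\emptyset=\infty$.

The remaining conditions correspond to conditions 1–5 of [11].

1. The functions $b,\Sigma,f,g$ are $C^1$ in their state, gradient and control arguments.

2. If $0<t<r<T$ and $\alpha$ is a bounded $\mathcal E_t$-measurable random variable, then $\alpha\chi_{[t,r]}\in\mathcal A_{\mathcal E}$.

3. For bounded $\beta\in\mathcal A_{\mathcal E}$ and small $|\varepsilon|$, the control $u+\varepsilon\beta$ is admissible. The $\varepsilon$-derivatives of the two integrands in (2.2) are uniformly integrable, so that $J(u+\varepsilon\beta)$ may be differentiated under the integral signs.

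4. We have $b_u\in L^2(\mathbb H)$, $\Sigma_u\in L^2(\mathbb H_\mu)$ and $f_u\in L^1(dt\times dx\times P)$. For bounded $\beta\in\mathcal A_{\mathcal E}$, the derivative $\frac{d}{d\varepsilon}\Gamma^{(u+\varepsilon\beta)}|_{\varepsilon=0}$ exists and is a càdlàg solution of (3.2) with forcing $(b_u\beta,\Sigma_u\beta)$.

5. We have $g_\gamma\in\mathbb D_{1,2}(\mathbb H')$ and $f_\gamma\in L^2([0,T];\mathbb D_{1,2}(\mathbb H'))$. Set
$$K(t)=g_\gamma+\int_t^Tf_\gamma(s)\,ds,\qquad D_{t,z}K(t)=D_{t,z}g_\gamma+\int_t^TD_{t,z}f_\gamma(s)\,ds,$$
and $H_0=Kb+\int_{\mathbb R}D_{t,z}K(t)\,\Sigma\,\mu(dz)$. Holding $K$ and $DK$ fixed when differentiating $H_0$, define
$$R=L^*K+\partial_\gamma H_0+\nabla^*(\nabla_{\gamma'}H_0),\tag{3.6}$$
$$p(t,x)=K(t,x)+E_Q\int_t^{\tau(t,x)\wedge T}R(s,\varphi_{t,s}(x))\,\widetilde Z_{t,s}(x)\,ds,\tag{3.7}$$
$$q(t,x,z)=D_{t,z}p(t,x):=\lim_{h\downarrow0}\frac1h\int_t^{(t+h)\wedge T}D_{t,z}p(s,x)\,ds.\tag{3.8}$$
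We require that $K/w\in L^2(\mathbb V)$, that the distribution $R$ belongs to $L^2(\mathbb H')$, that $p\in L^2([0,T];\mathbb D_{1,2}(\mathbb H'))$, and that the limit (3.8) exists weakly in $L^2(\mathbb H'_\mu)$.

**Remark 2** The decomposition in S1 is the splitting $L=L^{(1)}+L^{(2)}$ of [11], where $L^{(2)}=\frac12C_0^2$. We have written the martingale part of the auxiliary Brownian field of [11] as a series $\sum_{k\ge1}\int V_k\,dW^k$.

Assumptions S1–S4 replace D1–D10 there. They add the uniformity in S2 and uniform bounds on $m$, $b_{\gamma'}$, $\sigma_{\gamma'}$ and $\operatorname{div}\sigma_{\gamma'}$. They drop the requirements that $\theta_u=0$, that $\sigma_\gamma,\sigma_{\gamma'},\theta_\gamma$ be deterministic, and that $b_u\beta,\sigma_u\beta$ be smooth. The function spaces in conditions 4 and 5 are our choice.

A convention such as (3.8) is needed because $D_{t,z}p(s)$ can jump at $s=t$. For instance, $D_{t,0}\,e^{B(T)-B(s)}$ vanishes for $s>t$ but not for $s<t$.

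### 3.3 A probabilistic representation for drift forcing

**Lemma 3** *Assume S1–S3. For predictable $e\in L^2(\mathbb V^*)$ and $\kappa\in L^2(\mathbb H_\mu)$, equation (3.2) has a unique solution $Y=Y^{e,\kappa}$. It has a càdlàg version in $\mathbb H$, and*
$$E\|Y(T)\|_{\mathbb H}^2+\|Y\|_{L^2(\mathbb V)}^2\le c_1\big(\|e\|_{L^2(\mathbb V^*)}^2+\|\kappa\|_{L^2(\mathbb H_\mu)}^2\big).\tag{3.9}$$
*The constant depends only on $n,T,\rho,\delta$ and the bounds in S3. The same constant serves for $A-\lambda$, where $\lambda\ge0$ is any bounded function.*

**Proof.** The formal adjoint of $C_k$ in $\mathbb H$ is $a_k-C_k$, where $a_k=2\sigma_\gamma\chi_{\{k=0\}}-\operatorname{div}(wV_k)/w$. By S3, $\sum_ka_k^2$ is bounded. Hence $A:\mathbb V\to\mathbb V^*$ and $C:\mathbb V\to\mathbb H_\mu$ are uniformly bounded. With unmarked norms and products taken in $\mathbb H$, S2 gives
$$\begin{aligned}2(Ay,y)+\|Cy\|_{\mathbb H_\mu}^2&=-\sum_{k\ge1}\|C_ky\|^2+\sum_{k\ge0}(C_ky,a_ky)+2(A_1y,y)+\int_{\mathbb R_0}\|\theta_\gamma y\|^2\,\nu(dz)\\&\le-\tfrac\delta2\|y\|_{\mathbb V}^2+c_2\|y\|^2.\end{aligned}$$
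For uniformly bounded predictable linear operators satisfying such an inequality, (3.2) has a solution, which is unique also up to any stopping time. It has a càdlàg version in $\mathbb H$ and satisfies
$$E\|Y(t)\|^2=E\int_0^t\big\{2(AY+e,Y)+\|CY+\kappa\|_{\mathbb H_\mu}^2\big\}\,ds$$
(see [6, 7] and [2, Theorem 1.2]). The inequalities of Young and Gronwall now give (3.9). The potential $\lambda$ only adds the nonpositive term $-2(\lambda Y,Y)$. ■

**Proposition 4** *Assume S1–S4. Let $e(t,x)=e_1(t)e_2(x)$, where $e_1\ge0$ is bounded and predictable and $0\le e_2\in C_c^\infty(G)$. Then, for a.e. $(s,\omega)$ and all Borel functions $F\ge0$ on $G$,*
$$\langle F,Y^{e,0}(s)\rangle=E_Q\int_0^s\!\!\int_Ge(t,x)\,F(\varphi_{t,s}(x))\,\widetilde Z_{t,s}(x)\,\chi_{\{s<\tau(t,x)\}}\,dx\,dt.\tag{3.10}$$

**Proof.** Choose $\zeta_j\in C_c^\infty(G)$ with $0\le\zeta_j\le1$ such that the compact sets $G_j=\{\zeta_j=1\}$ increase and eventually contain any given compact subset of $G$.

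*Step 1: the whole space.* Fix $j,l\in\mathbb N$. During this step, replace $c$ by $\zeta_jc-l(1-\zeta_j)$ and $\theta_\gamma$ by $\zeta_j\theta_\gamma$ in $A$, $C$ and $Z$. Define on $\mathbb R^n$
$$Y_{j,l}(s)=E_Q\int_0^s\big(e(t,\cdot)Z_{t,s}\big)\circ\varphi_{t,s}^{-1}\,dt.\tag{3.11}$$

Let $T_i$ be the first time at which $\int_0^\cdot\Xi_{\zeta_j}\,dt$ reaches $i$, capped at $T$. Almost surely $T_i=T$ for large $i$. The processes $\nabla\varphi$, $(\nabla\varphi)^{-1}$, $Z$ and $\nabla Z$ solve linear stochastic equations. By S4 and the usual moment estimates for such equations, their suprema up to $T_i$ have moments of all orders, bounded in $(t,x)$. For $F\in C_c^1(\mathbb R^n)$,
$$\|F\circ\varphi^{-1}\|_{H^1(\mathbb R^n)}^2=\int\big(F^2+|\nabla F\,(\nabla\varphi)^{-1}|^2\big)\det\nabla\varphi\,dx.$$
Taking $F=e(t,\cdot)Z_{t,s}$ shows that $Y_{j,l}\chi_{[0,T_i]}\in L^2(H^1(\mathbb R^n))$.

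Liouville's formula reads
$$d_s\log\det\nabla\varphi_{t,s}=-\operatorname{div}(m+b_{\gamma'})\,ds-\sum_{k\ge0}\operatorname{div}V_k\circ dW^k.$$
These divergences are exactly the extra zero order terms in $A_1^*$ and $C_k^*$. So for $\psi\in C_c^\infty(\mathbb R^n)$, Itô's formula gives
$$d_s\big[\widetilde Z_{t,s}\,\psi(\varphi_{t,s})\big]=\widetilde Z_{t,s-}\Big[\Big(A_1^*+\tfrac12\sum_{k\ge0}(C_k^*)^2\Big)\psi\,ds+\sum_{k\ge0}C_k^*\psi\,dW^k+\int_{\mathbb R_0}\theta_\gamma\psi\,\widetilde N(ds,dz)\Big],$$
with the integrands evaluated at $\varphi_{t,s}(x)$. By (3.3) the drift operator is $A^*$.

Integrate this identity from $t$ to $s$, then against $e(t,x)\,dx\,dt$, and apply $E_Q$. Up to $T_i$, the moment bounds justify the stochastic Fubini theorem. The expectation $E_Q$ removes the integrals against $W^k$, $k\ge1$, and commutes with those against $B$ and $\widetilde N$. After the change of variables $x\mapsto\varphi_{t,s}(x)$ we obtain
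$$\langle Y_{j,l}(s),\psi\rangle=\int_0^s\big\{\langle Y_{j,l},A^*\psi\rangle+\langle e,\psi\rangle\big\}\,dr+\int_0^s\!\!\int_{\mathbb R}\langle(CY_{j,l})(z),\psi\rangle\,M(dr,dz),$$
where the brackets are integrals over $\mathbb R^n$. Thus $Y_{j,l}$ agrees up to every $T_i$ with the solution of the modified equation on $\mathbb R^n$. By Lemma 3, it is bounded in $L^2(\mathbb V(\mathbb R^n))$ uniformly in $j$ and $l$.

*Step 2: killing.* Let $l\to\infty$. Since the path $\varphi_{t,\cdot}(x)$ is continuous, the modified weight decreases to the original weight times the indicator that the path stays in $G_j$ during $[t,s]$. Hence $Y_{j,l}$ converges a.e. to a field $Y_j$ that vanishes off $G_j$. By the uniform bound, the convergence is also weak in $L^2(\mathbb V(\mathbb R^n))$. As $G_j$ is a compact subset of $G$, we get $Y_j\in L^2(\mathbb V)$, with the same bound.

Now let $j\to\infty$. The range of the path is compact, so the indicators increase to $\chi_{\{s<\tau(t,x)\}}$. Therefore $Y_j$ converges, a.e. and weakly in $L^2(\mathbb V)$, to
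$$Y(s)=E_Q\int_0^s\big(e(t,\cdot)Z_{t,s}\,\chi_{\{s<\tau(t,\cdot)\}}\big)\circ\varphi_{t,s}^{-1}\,dt.$$

If $\psi$ is supported in $G_j$, the tested equation of Step 1 does not involve the modifications. Its terms containing $Y_{j,l}$ are bounded linear maps into $L^2([0,T]\times\Omega)$, so it passes to both weak limits. Thus $Y$ solves (3.2), and $Y=Y^{e,0}$ by uniqueness. A change of variables gives (3.10). ■

### 3.4 The maximum principle under partial information

Define the Hamiltonian
$$H(t,x,\gamma,\gamma',u)=f(t,x,\gamma,u)+p(t,x)\,b(t,x,\gamma,\gamma',u)+\int_{\mathbb R}q(t,x,z)\,\Sigma(t,x,\gamma,\gamma',u,z)\,\mu(dz).$$
Its derivative in $u$, with $p$ and $q$ held fixed, is $H_u=f_u+pb_u+\int q\,\Sigma_u\,d\mu$. By conditions 4 and 5, $H_u$ is integrable in $(t,x,\omega)$.

**Theorem 5** *Let $u\in\mathcal A_{\mathcal E}$ satisfy S1–S4 and conditions 1–5. Then for every bounded $\beta\in\mathcal A_{\mathcal E}$,*
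$$\frac{d}{d\varepsilon}J(u+\varepsilon\beta)\Big|_{\varepsilon=0}=E\int_0^T\!\!\int_GH_u(t,x)\,\beta(t,x)\,dx\,dt.\tag{3.12}$$
*If $u$ is critical, then*
$$E\Big[\int_GH_u(t,x)\,dx\,\Big|\,\mathcal E_t\Big]=0\quad\text{for a.e. }(t,\omega).\tag{3.13}$$
*If condition 2 also holds for bounded $\mathcal E_t\otimes\mathcal B(G)$-measurable $\alpha$, then $u$ is critical if and only if $E[H_u(t,x)|\mathcal E_t]=0$ for a.e. $(t,x,\omega)$.*

**Remark 6** In [11] the average $E_Q$ stands in front of the Hamiltonian. We have included it in $p$. Since $H$ is affine in $(p,q)$, the two conventions agree whenever $E_Q$ commutes with the derivative (3.8). Ours does not require the unaveraged field to be Malliavin differentiable.

**Proof of Theorem 5.** Put
$$\Lambda(Y)=E\Big[\langle g_\gamma,Y(T)\rangle+\int_0^T\langle f_\gamma,Y\rangle\,dt\Big].$$
We claim that, for all predictable $e\in L^2(\mathbb H)$ and $\kappa\in L^2(\mathbb H_\mu)$,
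$$\Lambda(Y^{e,\kappa})=E\int_0^T\big\{\langle p,e\rangle+\langle q,\kappa\rangle\big\}\,dt.\tag{3.14}$$
By (3.9) and condition 5, both sides are linear and continuous in $(e,\kappa)$. We may therefore treat $e$ and $\kappa$ separately, each in a set with dense linear span.

*Step 1: drift forcing.* Let $e$ be as in Proposition 4 and $Y=Y^{e,0}$. Insert (3.2) into $\Lambda(Y)$. Lemma 1 and Fubini's theorem give
$$\Lambda(Y)=E\int_0^T\big\{\langle K,AY+e\rangle+\langle D_{t,\cdot}K(t),CY\rangle\big\}\,dt=E\int_0^T\big\{\langle K,e\rangle+\langle R,Y\rangle\big\}\,dt.\tag{3.15}$$

Since $AY$ only lies in $\mathbb V^*$, we justify the first equality as follows. Let $\Pi_i$ be the spectral projection onto $[0,i]$ of the self-adjoint operator in $\mathbb H$ with quadratic form $\|\cdot\|_{\mathbb V}^2$. It maps $\mathbb V^*$ into $\mathbb H$, so the computation applies to $\Pi_iY$. Then let $i\to\infty$, using $K/w\in L^2(\mathbb V)$ and the strong convergence $\Pi_i\to I$ in $\mathbb H$ and $\mathbb V^*$. The second equality is the definition (3.6) of $R$, extended from test functions to $\mathbb V$ by continuity.

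Identity (3.10) holds for all $F$ simultaneously, so we may apply it to the positive and negative parts of $R(s,\cdot,\omega)$, although these are not adapted. Both have finite integrals against $Y$, because $R\in L^2(\mathbb H')$. By Fubini's theorem and (3.7),
$$E\int_0^T\langle R,Y\rangle\,ds=E\int_0^T\langle p-K,e\rangle\,dt.$$
Together with (3.15) and density, this proves (3.14) whenever $\kappa=0$.

*Step 2: noise forcing.* Let $\kappa\in L^2(\mathbb V_\mu)$ be predictable. Put $X(t)=\int_0^t\int_{\mathbb R}\kappa\,M(ds,dz)$, with $X(t)=0$ for $t\le0$, and
$$e_h(t)=\frac{X(t)-X(t-h)}h,\qquad X_h(t)=X(t)-\frac1h\int_{t-h}^tX(s)\,ds.$$
The Itô isometry gives $\sup_tE\|X_h(t)\|_{\mathbb V}^2\to0$ as $h\downarrow0$. Moreover $dX_h=-e_h\,dt+\int\kappa\,M(dt,dz)$, so $X_h$ solves (3.2) with forcing $(-e_h-AX_h,\ \kappa-CX_h)$. By linearity,
$$Y^{0,\kappa}-Y^{e_h,0}=X_h+Y^{AX_h,\,CX_h}.$$
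By (3.9), the value of $\Lambda$ on the right side tends to zero. Hence Step 1, Lemma 1 and (3.8) yield
$$\begin{aligned}\Lambda(Y^{0,\kappa})&=\lim_{h\downarrow0}E\int_0^T\langle p(s),e_h(s)\rangle\,ds\\&=\lim_{h\downarrow0}E\int_0^T\Big\langle\frac1h\int_t^{(t+h)\wedge T}D_{t,\cdot}\,p(s)\,ds,\ \kappa(t)\Big\rangle\,dt=E\int_0^T\langle q,\kappa\rangle\,dt.\end{aligned}$$
This proves (3.14).

*Step 3: conclusion.* By conditions 3 and 4, the left side of (3.12) equals
$$\Lambda(Y^{b_u\beta,\,\Sigma_u\beta})+E\int_0^T\!\!\int_Gf_u\beta\,dx\,dt.$$
So (3.12) follows from (3.14).

Let $u$ be critical. Almost every $t\in(0,T)$ is a Lebesgue point of the Bochner integrable map $t\mapsto H_u(t)\in L^1(G\times\Omega)$. At such a point take $\beta=\alpha\chi_{[t,r]}$ in (3.12), divide by $r-t$ and let $r\downarrow t$. This gives $E\int_G\alpha H_u(t,x)\,dx=0$ for every $\alpha$ allowed in condition 2. We obtain (3.13), and also the pointwise identity when $\alpha$ may depend on $x$. Conversely, the pointwise identity makes (3.12) vanish, since $\beta(t,x)$ is $\mathcal E_t$-measurable. ■

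## 4 Applications

In this section we take $c=0$, since this coefficient is absent from the weight used in [11]. We read the jump part of that weight as in [11, (3.20)]. In our notation, the adjoint field of [11, Theorem 4] is then
$$p^\circ(t,x)=K(t,x)+\int_t^TR(s,x)\,Z_{t,s}(\varphi_{t,s}^{-1}(x))\,ds.\tag{4.1}$$
Let $H^\circ$ be the Hamiltonian formed with $p^\circ$.

### 4.1 A controlled heat equation

Let $G=(0,\pi)$ and $U=\mathbb R$. With zero initial and boundary values, consider
$$\partial_t\Gamma=\partial_x^2\Gamma+u\sin x,\qquad f=-\tfrac12u^2\sin^2x,\qquad g=\gamma\sin x.\tag{4.2}$$
Admit all bounded $\mathcal E_t$-adapted controls. The state is linear in $u$ and $J$ is quadratic, and conditions 1–5 of [11] hold. So do D1–D10, for the spatially smooth directions $\beta$ to which D3 confines attention. The computation below is unchanged if only controls that are smooth, or constant, in $x$ are admitted.

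**Proposition 7** *The control $\widehat u(t)=e^{t-T}$ is optimal and critical for (4.2), but $\int_GH_u^\circ(t,x)\,dx$ is deterministic and strictly negative for every $t<T$. Thus the maximum principle fails with the field (4.1).*

**Proof.** Testing the equation against $e^{t-T}\sin x$ gives
$$J(u)=E\int_0^T\!\!\int_0^\pi\big(e^{t-T}u-\tfrac12u^2\big)\sin^2x\,dx\,dt.$$
So $\widehat u$ is optimal and critical. Here $K=\sin x$, $R=-\sin x$ and $Z\equiv1$. Hence $p^\circ=(1-(T-t))\sin x$, and
$$\int_0^\pi H_u^\circ(t,x)\,dx=\frac\pi2\big(1-(T-t)-e^{-(T-t)}\big)<0.\qquad■$$

In contrast, $E_Q[\sin\varphi_{t,s}(x);\,s<\tau(t,x)]=e^{t-s}\sin x$. So (3.7) gives $p=e^{t-T}\sin x$ and $H_u=0$, as Theorem 5 requires.

The discrepancy has two sources in [11]. The displacement by the flow is lost in passing from equation (3.36) there to (3.40), and the representation used there does not take the boundary into account.

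### 4.2 Controls acting uniformly on the whole space

**Corollary 8** *Assume S1–S4 and conditions 1–5, with $G=\mathbb R^n$, $\rho>n/2$ and $c=0$. Suppose that $b_u$ and $\Sigma_u$ do not depend on $x$, and put $\bar p(t)=E_Q\int_{\mathbb R^n}p^\circ(t,x)\,dx$. If $u$ is critical, then for a.e. $(t,\omega)$*
$$E\Big[\int_{\mathbb R^n}f_u(t,x)\,dx+\bar p(t)\,b_u(t)+\int_{\mathbb R}D_{t,z}\bar p(t)\,\Sigma_u(t,z)\,\mu(dz)\,\Big|\,\mathcal E_t\Big]=0,$$
*where $D_{t,z}\bar p(t)$ is understood as in (3.8).*

This is the conclusion of [11, Theorem 4], with the Malliavin derivative taken after integration.

**Proof.** Here $\tau=\infty$ and $1\in\mathbb H$. Apply (3.10) with $F=|R(s,\cdot)|$ and let $e$ increase to $1$. By (3.9), the integrand in (3.7) is absolutely integrable in all variables. The change of variables $x\mapsto\varphi_{t,s}(x)$ therefore gives $\langle p(t),1\rangle=\bar p(t)$. The functional $\langle\cdot,1\rangle$ is bounded on $\mathbb H'$, so it commutes with $D$ and with the weak limit (3.8). The assertion is now (3.13). ■
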